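# Detection boundaries for dense Gaussian mixtures with underdispersed effects of both signs

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Jeng and Jin showed that, when the non-null proportion is $\varepsilon=n^{-\beta}$ with $\beta<\frac12$, a normal component with fixed variance $\sigma^2\ne1$ is detectable however small its mean is. We determine how this conclusion breaks down when the non-null means have both signs and modulus at least $A$. For a fixed common variance $\sigma^2<1$ and small $A$, the minimax sample size is $\varepsilon^{-2}A\exp\{\kappa(\sigma)/A^2\}$ up to constant factors, with $\kappa(\sigma)$ explicit. This gives an exact detection boundary on the scale $A\asymp1/\sqrt{\log n}$. A second exact boundary holds when the means are $\pm A$ and the standard deviations range over $(0,b]$, $b\ge1$. When the moduli vary and the standard deviations range over an interval reaching below 1, effects of sufficiently small constant strength can reproduce the null distribution exactly. Higher criticism succeeds strictly above all three boundaries.

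*Keywords*: Detection boundary; Gauss quadrature; Heat equation; Heteroscedasticity; Higher criticism; Minimax testing

## 1. Introduction

Many studies produce a long list of $z$-scores and begin by asking whether any of them carry a signal. Non-null scores seldom share a sign or a strength, and their variance need not be that of the noise. In covert communication, for example, a sender who can cancel part of the noise may choose both the means and the variances to avoid detection.

Ingster (1997) and Donoho and Jin (2004) found the detection boundary for sparse effects with unit variance. Cai, Jeng and Jin (2011), CJJ for short, allowed the non-null distribution to be $N(A,\sigma^2)$. In the dense regime they found that any fixed $\sigma\neq1$, on either side of 1, makes the effects detectable even when $A$ is algebraically small. Their Section 6 uses monotonicity to discuss unequal strengths of one sign, and unequal variances.

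We ask how far the dense-regime conclusion extends. We have two aims:

(a) to find the strength needed for detection when the effects have both signs and may have variance below 1;

(b) to decide whether one test can reach this limit without knowing the parameters.

Let $\phi_s$ be the $N(0,s^2)$ density and $\phi=\phi_1$. From independent observations $X_1,\dots,X_n$ we test

$$H_0:X_i\sim\phi\qquad\text{against}\qquad H_1:X_i\sim(1-\varepsilon)\phi+\varepsilon g,\quad g(x)=\int\phi_s(x-u)\,d\Pi(u,s),\tag{1}$$

where $\Pi$ is an unknown probability measure on $\mathbb R\times(0,\infty)$. Restricting $\Pi$ gives three convex classes of densities $g$.

| Class | Means | Standard deviations |
|---|---|---|
| $\mathcal G_{\rm L}(A;\sigma)$ | $\lvert u\rvert\ge A$ | $s=\sigma$ |
| $\mathcal G_{\rm S}(A;a,b)$ | $\lvert u\rvert=A$ | $a\le s\le b$ |
| $\mathcal G_{\rm LS}(A;a,b)$ | $\lvert u\rvert\ge A$ | $a\le s\le b$ |

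The risk of a test is its type I error plus its largest type II error over the class. The infimum over all tests, possibly randomized, is $R_n(\mathcal G)$.

Some lower bound on $|u|$ is necessary, because $N(0,1)=N(0,1-\sigma^2)*N(0,\sigma^2)$ when $\sigma<1$. The question is how much a gap around 0 in the means reveals. For the first two classes the appropriate calibration is

$$\varepsilon_n=n^{-\beta},\quad 0\le\beta<\tfrac12,\qquad A_n=\sqrt{r/\log n},\quad r>0.\tag{2}$$

For the third class the critical strength is a constant.

Cai and Wu (2014), Ditzhaus and Janssen (2018) and Kotekal (2022) extend the theory of CJJ to general specified sequences of non-null distributions. Here the difficulty is to find the least favourable member of an infinite-dimensional class. The scale $1/\sqrt{\log n}$ also arises in testing whether the number of non-zero means exceeds a large given value (Carpentier and Verzelen, 2019). In problem (1) it arises although the null hypothesis is simple.

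Section 2 gives the boundaries and Section 3 treats higher criticism. Section 4 describes related problems and the sources of our tools, and Section 5 discusses the assumptions. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2. Detection boundary

### 2.1. Detection boundary for unequal strengths

For $0<\sigma<1$ define

$$\kappa(\sigma)=\frac{\pi^2}{2}\,\sigma(1-\sigma^2)\sqrt{2-\sigma^2}\;\operatorname{arccosh}\Big(\frac1{1-\sigma^2}\Big),\qquad \Delta(A)=\frac1A\exp\Big\{-\frac{\kappa(\sigma)}{A^2}\Big\}.\tag{3}$$

Our main result is non-asymptotic. Its proof is in Appendix A.1.

**Theorem 1.** Fix $\sigma\in(0,1)$. There are positive constants $A_0,c,C$, depending only on $\sigma$, such that for all $n\ge1$, $0<\varepsilon\le1$ and $0<A\le A_0$,

$$\max\big\{1-C\sqrt\Lambda,\ \tfrac12e^{-C\Lambda}\big\}\le R_n\{\mathcal G_{\rm L}(A;\sigma)\}\le e^{-c\Lambda},\qquad \Lambda=n\varepsilon^2\Delta(A).$$

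Thus the minimax risk tends to 0 exactly when $\Lambda\to\infty$, and to 1 exactly when $\Lambda\to0$. Under (2) we have $\Lambda=n^{1-2\beta-\kappa(\sigma)/r}\sqrt{(\log n)/r}$, which gives the boundary.

**Corollary 1.** Fix $\sigma\in(0,1)$, assume (2), and put $\rho(\beta;\sigma)=\kappa(\sigma)/(1-2\beta)$. Then $R_n\{\mathcal G_{\rm L}(A_n;\sigma)\}$ tends to 1 if $r<\rho(\beta;\sigma)$ and to 0 if $r\ge\rho(\beta;\sigma)$.

The boundary is not monotone in $\sigma$. It tends to 0 at both ends of $(0,1)$, and some values of the constant are as follows.

| $\sigma$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\kappa(\sigma)$ | 0.58 | 1.95 | 2.85 | 2.16 | 0.45 |

For a single component, a variance below 1 is enough for detection. Over $\mathcal G_{\rm L}$, the same variance makes every algebraically small strength undetectable.

### 2.2. Detection boundary for unequal variances

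A similar effect occurs when all means have the same modulus and the variances are free. See Appendix A.2 for the proof.

**Theorem 2.** Fix $0\le a<1\le b<\infty$ and assume (2). Then

$$R_n\{\mathcal G_{\rm S}(A_n;a,b)\}\to\begin{cases}1,& r<\dfrac{(1-a^2)\pi^2}{4(1-2\beta)},\\[2mm] 0,& r>\dfrac{\pi^2}{4(1-2\beta)}.\end{cases}$$

For $a=0$ the detection boundary is therefore $r=\pi^2/\{4(1-2\beta)\}$.

The hard alternative stops a Brownian motion when it first reaches $\pm A$. The stopping position is the mean of the effect, and the time remaining until 1 is its variance. Typical variances are $1-O(A^2)$, so this alternative is nearly homoscedastic.

### 2.3. Detection boundary when strengths and variances both vary

If both parameters vary, the effects can leave no trace at all. The next result is proved in Appendix A.3.

**Theorem 3.** Fix $0<a<b<\infty$ with $a<1$. There is a constant $A^*=A^*(a,b)\in(0,\sqrt{1-a^2}\,]$ with the following properties.

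(a) If $0<A\le A^*$, then $\phi\in\mathcal G_{\rm LS}(A;a,b)$. Hence the minimax risk equals 1 for every $n$ and $\varepsilon$.

(b) If $A>A^*$ is fixed and $\varepsilon=n^{-\beta}$ with $0\le\beta<\frac12$, then $R_n\{\mathcal G_{\rm LS}(A;a,b)\}\to0$.

(c) If $b\ge1$, then $A^*=c^*\sqrt{1-a^2}$ for an absolute constant $c^*\in(0,1]$.

The interval $[a,b]$ may be arbitrarily short. Any fixed amount of freedom in a variance below 1 therefore moves the boundary of Corollary 1 to a positive constant that does not depend on $\beta$.

## 3. Adaptivity of higher criticism

Let $F_n$ be the empirical distribution function and $\Phi$ the standard normal distribution function. We use the two-sided statistic in equation (16) of CJJ,

$$\mathrm{HC}_n=\sup_t\frac{\sqrt n\,|F_n(t)-\Phi(t)|}{\sqrt{\Phi(t)\{1-\Phi(t)\}}},$$

and reject $H_0$ when $\mathrm{HC}_n\ge\sqrt{3\log\log n}$. This test uses none of the parameters.

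**Theorem 4.** Let $\varepsilon_n=n^{-\beta}$ with $0\le\beta<\frac12$. The risk of higher criticism tends to 0 over each of the following classes:

(a) the class in Corollary 1, when $r>\rho(\beta;\sigma)$;

(b) the class in Theorem 2, when $r>\pi^2/\{4(1-2\beta)\}$;

(c) the class in Theorem 3, when $A>A^*$ is fixed.

The proof is in Appendix A.4. In cases (a) and (b), one function separates $\phi$ from the whole class, and it oscillates at only logarithmic frequency. Integration by parts then produces a threshold $t$ that retains the separation up to a power of $\log n$. Higher criticism finds this threshold by taking the supremum.

## 4. Related problems

Gauss–Hermite quadrature is a known way to imitate a normal density by a finite mixture (Wu and Verdú, 2010; Diakonikolas *et al.*, 2017). Combined with the location of the smallest node, the bound of Wu and Verdú already gives a divergence that is exponentially small in $1/A^2$. Its constant is $\frac12\pi^2v\log(1/v)$ with $v=1-\sigma^2$, which is strictly less than $\kappa(\sigma)$. Our alternative rescales and reweights the rule. Karvonen *et al.* (2021) used this device, with a different scale, for kernel quadrature.

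The converse bounds of Ma *et al.* (2024) depend on the number of mixture components, which is unrestricted in $\mathcal G_{\rm L}$. We use instead a polynomial that is non-positive outside the gap. Such polynomials are classical in the moment problem and in bounds on covering radii (Tietäväinen, 1990). The work here is to find coordinates in which the polynomial and the quadrature rule give matching bounds.

Theorem 2 combines Skorokhod's idea of embedding a distribution in Brownian motion with the use of the characteristic function at frequency of order $\sqrt{\log n}$, as in Jin and Cai (2007).

Normal location–scale mixtures are known not to be identifiable (Teicher, 1960; Ritov, 2024), and Nguyen and Nguyen (2026) characterize signed mixing measures whose mixture vanishes. Theorem 3 requires a non-negative measure that avoids a prescribed strip. One ingredient is the construction by Jones (1977) of a heat kernel that vanishes after a finite time.

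## 5. Discussion

### 5.1. When the effects have one sign or are not underdispersed

Both features of our classes are needed. If $u\ge A$ and $s\le b$, then $P(X_i>0)$ exceeds $\frac12$ by at least $\varepsilon\{\Phi(A/b)-\frac12\}$. If $|u|\ge A$ and $s\ge1$, with $A\le1$, then $P(|X_i|\le1)$ falls by at least $c\varepsilon A^2$. In either case, criterion (8) below shows that higher criticism detects effects of strength $n^{-\eta}$ for sufficiently small $\eta>0$.

### 5.2. When the constants are not determined

For $a>0$, Theorem 2 gives the order of the boundary but leaves a factor $1-a^2$ in $r$. We have not found the value of $c^*$ in Theorem 3. We make no claim about higher criticism exactly on a boundary.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line and depend only on $\sigma$, or on $a$ and $b$. Put $\chi^2(g)=\int(g-\phi)^2/\phi$ and $p=(1-\varepsilon)\phi+\varepsilon g$.

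The Kullback–Leibler divergence of $p^{\otimes n}$ from $\phi^{\otimes n}$ is at most $n\varepsilon^2\chi^2(g)$. The Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4) therefore give, for every $g\in\mathcal G$,

$$R_n(\mathcal G)\ge\max\big[1-\{n\varepsilon^2\chi^2(g)\}^{1/2},\ \tfrac12\exp\{-n\varepsilon^2\chi^2(g)\}\big].\tag{4}$$

We may construct $g$ without normalizing it. Suppose that $g_0\ge0$ and $\chi^2(g_0)\le\frac14$. Then $L=\int g_0\ge\frac12$ by the Cauchy–Schwarz inequality, and

$$\chi^2(g_0/L)=L^{-2}\operatorname{var}_\phi(g_0/\phi)\le4\chi^2(g_0).\tag{5}$$

### A.1. Proof of Theorem 1

Write $\Delta=\Delta(A)$. The next two lemmas hold for $0<A\le A_0(\sigma)$ and are proved in Appendix B.

**Lemma 1.** Some $g\in\mathcal G_{\rm L}(A;\sigma)$ satisfies $\chi^2(g)\le C\Delta$.

**Lemma 2.** There is a smooth function $f$, vanishing at $\pm\infty$, such that

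$$\int f^2\phi=1,\qquad |f|\le C\Delta^{-1/2},\qquad (1+x^2)|f'(x)|\le CA^{-4}\min\{\phi(x)^{-1/2},\Delta^{-1/2}\},$$

and $\int f(\phi-g)\ge c\Delta^{1/2}$ for every $g\in\mathcal G_{\rm L}(A;\sigma)$.

Lemma 1 and (4) give the lower bound on the risk.

For the upper bound, let $d=\sqrt p-\sqrt\phi$ and $H^2=\int d^2$. Since $p-\phi=2d\sqrt\phi+d^2$, Lemma 2 yields

$$c\varepsilon\Delta^{1/2}\le\int f(\phi-p)\le2H+C\Delta^{-1/2}H^2.$$

One of the last two terms is at least half the left-hand side. As $\varepsilon\le1$, either case gives $H^2\ge c\varepsilon^2\Delta$.

By Le Cam's theorem (Le Cam, 1986, Section 16.4), the minimax risk for testing $\phi$ against a convex set of densities $p$ from $n$ independent observations is at most $\sup_p(\int\sqrt{p\phi})^n$. Here this equals $\sup_p(1-H^2/2)^n\le e^{-c\Lambda}$. ∎

### A.2. Proof of Theorem 2

The second assertion follows from Theorem 4(b). For the first, let $B$ be Brownian motion started at 0, let $\tau$ be its exit time from $(-A,A)$, and put $t=1-a^2$ and $\xi=\pi/(2A)$.

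Let $g_0$ be the subdensity of $B_1$ on the event $\{\tau<t\}$. By the strong Markov property, $g_0$ is an unnormalized mixture of the laws $N(\pm A,1-\tau)$ with $a^2<1-\tau\le1$. Its normalization lies in $\mathcal G_{\rm S}(A;a,b)$.

On $\{\tau\ge t\}$, the variable $B_t$ has the subdensity

$$k(x)=\frac1A\sum_{j\ge0}e^{-(2j+1)^2\xi^2t/2}\cos\{(2j+1)\xi x\}\le\frac CAe^{-\xi^2t/2},\qquad |x|<A\le1.$$

If $a=0$, then $\phi-g_0=k$, so $\chi^2(g_0)\le CA^{-1}e^{-\xi^2t}$. If $a>0$, then $\phi-g_0=k*\phi_a$. The same bound follows from Minkowski's inequality, because $\int\phi_a(x-y)^2\phi(x)^{-1}dx\le C$ for $|y|\le1$.

Under (2), $e^{-\xi^2t}=n^{-(1-a^2)\pi^2/(4r)}$. Hence $n\varepsilon_n^2\chi^2(g_0)\to0$ in the stated range, and (4) and (5) apply. ∎

### A.3. Proof of Theorem 3

In this proof $p_t=\phi_{\sqrt t}$, and components are indexed by their mean $u$ and variance $t$. The following lemma is proved in Appendix B.

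**Lemma 3.** There is a bounded function $J$, supported in $\{3\le|y|\le4\}\times[0,1]$, such that

$$p_t(x)=\iint J(y,s)\,p_{t-s}(x-y)\,dy\,ds\qquad\text{for all }x\in\mathbb R,\ t>1.$$

We first show that $\phi\in\mathcal G_{\rm LS}(A;a,b)$ for small $A$. For this purpose we may decrease $b$, so assume $b<1$.

*Step 1: a decomposition.* Put $t_1=(a^2+b^2)/2$, $d=b^2-t_1$ and $V=1-t_1>d$. Let $u_0=d(1/d-1/V)^{1/2}$ and

$$k(x)=c_1\{p_d(x-u_0)+p_d(x+u_0)\},$$

with $c_1$ chosen so that $k(0)=p_V(0)$. Then

$$k(x)/p_V(x)=\cosh(u_0x/d)\exp\{-(u_0x/d)^2/2\}\le1.$$

Thus $\ell=p_V-k$ satisfies $0\le\ell(x)\le Cx^2$, and

$$\phi=k*p_{t_1}+(\ell\,\mathbf 1_{|x|\ge A})*p_{t_1}+(\ell\,\mathbf 1_{|x|<A})*p_{t_1}.\tag{6}$$

The second term already uses only permitted components. Take $A$ so small that $A^2\le d$ and $5A<u_0$, and let

$$\mathcal B=\{2A\le|u|\le5A\}\times[t_1-A^2,t_1].$$

*Step 2: moving the third term out of the gap.* Scaling and translating Lemma 3 gives

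$$p_{t_1}(x-x_0)=\iint J(y,s)\,p_{t_1-A^2s}(x-x_0-Ay)\,dy\,ds.$$

For $|x_0|<A$, this is a signed mixture whose density in $(u,t)$ is supported in $\mathcal B$ and bounded by $CA^{-3}$. Since $\int_{-A}^A\ell\le CA^3$, the third term of (6) is a signed mixture over $\mathcal B$ with density bounded by a constant independent of $A$.

*Step 3: restoring positivity.* The first term of (6) is $c_1\{p_{b^2}(x-u_0)+p_{b^2}(x+u_0)\}$. Start a Brownian motion $B$ at $u_0$ and let $\tau$ be its hitting time of $A$. Let $S$ be independent and uniform on $[d,d+A^2]$, and put $\nu=\min(\tau,S)$.

By the strong Markov property, $p_{b^2}(x-u_0)$ is the mixture whose parameters are $(u,t)=(B_\nu,b^2-\nu)$. These satisfy $u\ge A$ and $a^2\le t\le b^2$. By the reflection principle, the event $\{S<\tau\}$ contributes the mixing density

$$A^{-2}p_s(u-u_0)\big[1-\exp\{-2(u-A)(u_0-A)/s\}\big],\qquad s=b^2-t\in[d,d+A^2].\tag{7}$$

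This is at least $c/A$ on the right half of $\mathcal B$. The component at $-u_0$ covers the left half in the same way.

For small $A$, these densities dominate the signed density of Step 2. The sum of the three mixing measures is then non-negative and uses only permitted components. Integrating (6) shows that it has mass 1.

*Step 4: the threshold.* Return to the original $b$, and let $A^*$ be the supremum of the $A$ for which $\phi\in\mathcal G_{\rm LS}(A;a,b)$. We have shown that $A^*>0$. Comparing second moments gives $(A^*)^2+a^2\le1$.

Suppose that mixtures with mixing measures $\Pi_j$ on $\mathbb R\times[a,b]$ converge weakly to $N(0,1)$. The $\Pi_j$ are tight, since the $j$th mixture gives $\{|x|>L\}$ probability at least $\frac12\Pi_j(|u|>L)$. Every limit point of the $\Pi_j$ represents $\phi$.

Applying this along $A_j\uparrow A^*$ shows that the supremum is attained. As the classes are nested, this proves (a). The same argument shows that, for $A>A^*$, the Kolmogorov distance from $\phi$ to $\mathcal G_{\rm LS}(A;a,b)$ is positive. This is the fact used in Theorem 4(c), which gives (b).

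For (c), divide characteristic functions by that of $N(0,a^2)$. A representation of $\phi$ with $s\ge a$ is equivalent to a representation of $N(0,1-a^2)$ with the same means and arbitrary variances $t\ge0$. The normal tails force $t\le1-a^2$ almost surely, so the restriction $s\le b$ is automatic when $b\ge1$. Scaling gives (c). ∎

### A.4. Proof of Theorem 4

Under $H_0$, $\mathrm{HC}_n/\sqrt{2\log\log n}\to1$ in probability (Jaeschke, 1979), so the type I error tends to 0.

Let $F$ be the distribution function of $p$ and $D=|F-\Phi|$. We have $F(1-F)\le\Phi(1-\Phi)+D$ and $\Phi(1-\Phi)\le C\phi$. Chebyshev's inequality gives

$$P\{|F_n(t)-F(t)|>D(t)/2\}\le\frac{C\{\phi(t)+D(t)\}}{nD(t)^2}.$$

It therefore suffices to find, for each $g$, a point $t$ such that, uniformly in $g$,

$$\frac{nD(t)^2}{\phi(t)\log\log n}\to\infty,\qquad nD(t)\to\infty.\tag{8}$$

(a) Lemma 2 and integration by parts give $c\varepsilon\Delta^{1/2}\le\int|f'|D$. By the bound on $f'$, some $t$ satisfies

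$$D(t)\ge c\varepsilon A^4\Delta^{1/2}\max\{\phi(t)^{1/2},\Delta^{1/2}\}.$$

Then $nD(t)^2/\phi(t)\ge cA^8\Lambda$ and $nD(t)\ge cA^4\Lambda$. Both grow algebraically when $r>\rho(\beta;\sigma)$.

(b) Put $\xi=\pi/(2A)$. Under $N(\pm A,s^2)$, the mean of $\cos(\xi X)$ is $\cos(\xi A)e^{-\xi^2s^2/2}=0$. Hence

$$\varepsilon e^{-\xi^2/2}=\int\cos(\xi x)(\phi-p)(x)\,dx\le\xi\int D.$$

For $A\le1$ and $|t|\ge2$ we have $D(t)\le\varepsilon e^{-t^2/(8b^2)}$. The range $|t|>4b\xi$ therefore contributes at most $C\varepsilon e^{-2\xi^2}$ to $\int D$. So, for large $n$, some $t$ has $D(t)\ge c\varepsilon\xi^{-2}e^{-\xi^2/2}$. Then $nD(t)^2\ge c\xi^{-4}n^{1-2\beta-\pi^2/(4r)}$, which implies (8).

(c) By Step 4 of Appendix A.3, $\sup_tD(t)/\varepsilon$ is bounded below uniformly in $g$. Since $\beta<\frac12$, (8) holds. ∎

## Appendix B

### B.1. Hermite polynomials and a change of coordinates

Let $\gamma=N(0,1)$, let $h_j=\mathrm{He}_j/\sqrt{j!}$ be its orthonormal polynomials, and put $e_j(z)=h_j(\sqrt2z)$. The standard envelope for Hermite functions (Askey and Wainger, 1965; Muckenhoupt, 1970) implies

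$$|e_j(z)|e^{-z^2/2}\le C(1+|2j+1-z^2|)^{-1/4}\qquad\text{for all }j,z.\tag{9}$$

In particular, $|h_j(y)|\le Ce^{y^2/4}$.

Let $\gamma_m=\sum_i\lambda_i\delta_{z_i}$ be the $m$-point Gauss rule for $\gamma$. We use these classical facts (Szegő, 1975):

- The $z_i$ are the zeros of $h_m$, with $|z_i|<2\sqrt m$, and $\lambda_i=h_m'(z_i)^{-2}$.
- The rule is exact for polynomials of degree at most $2m-1$.
- By its remainder formula, the rule never overestimates an even moment.

For even $m\ge2$, let $\zeta_m$ be the smallest positive node. The even function $y=h_me^{-z^2/4}$ solves $y''+(m+\frac12-z^2/4)y=0$. The coefficient is at most $m+\frac12$ everywhere, and at least $m$ on $[0,\sqrt2]$. Sturm comparison gives

$$\frac{\pi}{2\sqrt{m+1/2}}\le\zeta_m\le\frac{\pi}{2\sqrt m}.\tag{10}$$

Now set

$$v=1-\sigma^2,\qquad\theta=\operatorname{arccosh}(1/v),\qquad w=v\tanh\theta,\qquad T=\tanh(\theta/2).$$

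Then $\kappa(\sigma)=\pi^2w\theta/2$. With $M=\pi^2w/(4A^2)$ we have

$$\alpha:=\frac A{\sqrt w}=\frac\pi{2\sqrt M},\qquad \Delta\asymp\sqrt M\,e^{-2M\theta}.\tag{11}$$

The functions

$$f_j(x)=T^{-1/4}h_j(x/\sqrt T)\exp\{-(1-T)x^2/(4T)\},\qquad j\ge0,$$

form an orthonormal basis of $L^2(\phi)$, because the $f_j\sqrt\phi$ are dilated Hermite functions. Let $\omega=\phi_{\sqrt w}/\phi_{\sqrt v}$. For a finite measure $G$, define $\tilde G$ by

$$\int P\,d\tilde G=\int P(u/\sqrt w)\,\omega(u)\,dG(u).$$

**Lemma 4.** There is a constant $c_0=c_0(\sigma)>0$ such that, for every finite measure $G$ and every $j$,

$$\int f_j\,(G*\phi_\sigma-\phi)=c_0e^{-j\theta/2}\int e_j\,d(\tilde G-\gamma).\tag{12}$$

Moreover,

$$f_j(x)^2\le C\min\{\phi(x)^{-1},\ (j+1)^{-1/2}e^{j\theta}\}.\tag{13}$$

*Proof.* In terms of $T$,

$$\sigma^2=\frac{2T^2}{1+T^2},\qquad w=\frac{2T(1-T^2)}{(1+T^2)^2},\qquad e^{-\theta}=\frac{1-T}{1+T}.$$

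Put $q=(1-T)/(2T)$ and $d=(1+q\sigma^2)^{-1}=(1+T^2)/(1+T)$. Completing the square gives

$$e^{-qx^2/2}\phi_\sigma(x-u)=\sqrt d\,e^{-qdu^2/2}\phi_{\sigma\sqrt d}(x-du).$$

Substitution shows that

$$qd=1/w-1/v,\qquad\sigma^2d/T=1-e^{-\theta},\qquad e^\theta d^2/T=2/w.$$

For $Z\sim\gamma$ and $0<\varrho<1$ we have $Eh_j(\varrho y+\sqrt{1-\varrho^2}\,Z)=\varrho^jh_j(y)$. Taking $\varrho=e^{-\theta/2}$ yields

$$\int f_j(x)\phi_\sigma(x-u)\,dx=c_0e^{-j\theta/2}\omega(u)e_j(u/\sqrt w).$$

Integrate this against $G$ and against $\Gamma=N(0,v)$. Since $\Gamma*\phi_\sigma=\phi$ and $\tilde\Gamma=\gamma$, we obtain (12).

The first bound in (13) follows from (9). For the second, put $y=x/\sqrt T$. Mehler's formula states that

$$\sum_j\zeta^jh_j(y)^2=(1-\zeta^2)^{-1/2}\exp\{y^2\zeta/(1+\zeta)\},\qquad|\zeta|<1.$$

On the circle $\zeta=e^{-\theta+it}$, $|t|\le\pi$,

$$\operatorname{Re}\frac\zeta{1+\zeta}=\frac12-\frac{\sinh\theta}{2(\cosh\theta+\cos t)}\le\frac{1-T}2-ct^2.$$

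Cauchy's coefficient formula now gives $e^{-j\theta}f_j(x)^2\le C/(1+|y|)$, which suffices when $y^2\ge j\theta$. When $y^2<j\theta$, (9) gives $f_j(x)^2\le Ce^{Ty^2/2}\le Ce^{j\theta/2}$, which also suffices. ∎

### B.2. Proof of Lemma 1

Let $m$ be the largest even integer not exceeding $M-\frac12$. By (10) and (11), $\zeta_m\ge\alpha$. The positive measure

$$G_0=\sum_i\frac{\lambda_i}{\omega(\sqrt w\,z_i)}\,\delta_{\sqrt w\,z_i}$$

is therefore supported in $\{|u|\ge A\}$, and $\tilde G_0=\gamma_m$.

Let $g_0=G_0*\phi_\sigma$. The ratio $g_0/\phi$ is bounded, since $\sigma<1$. Parseval's identity, (12) and exactness of the rule give

$$\chi^2(g_0)=c_0^2\sum_{j\ge2m}e^{-j\theta}\Big\{\int e_j\,d(\gamma_m-\gamma)\Big\}^2.\tag{14}$$

The Hermite generating function shows that $\int e_j\,d\gamma=EZ^j/\sqrt{j!}\in[0,1]$.

To bound $\int e_j\,d\gamma_m$, define $d\mu=e^{z^2/2}d\gamma_m$. For each integer $k\ge0$, with $0^0=1$,

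$$\int z^{2k}e^{-z^2/2}\,d\mu\le EZ^{2k}\le C(2k/e)^k.$$

The integrand has its maximum $(2k/e)^k$ at $\sqrt{2k}$. To the right of this point, its logarithm has second derivative at least $-2$. Hence $\mu[\sqrt{2k},\sqrt{2k}+3]\le C$. By symmetry, $\mu$ gives mass at most $C$ to every unit interval.

For $j\ge2m$ and $|z|<2\sqrt m$, we have $2j+1-z^2\ge2\sqrt m\,(2\sqrt m-|z|)$. Summing (9) over unit intervals gives

$$\Big|\int e_j\,d\gamma_m\Big|\le C\sum_{0\le l\le2\sqrt m}(1+l\sqrt m)^{-1/4}\le Cm^{1/4}.$$

Thus (14) is at most $C\sqrt m\,e^{-2m\theta}\le C\Delta$. For small $A$, normalization by (5) completes the proof. ∎

### B.3. Proof of Lemma 2

*Step 1: a separating polynomial.* Let $m$ be the smallest even integer that is at least $M+1$. Write $\zeta=\zeta_m$ and $K=m^{-1/4}e^{m\theta}$, so that $K\asymp\Delta^{-1/2}$. Take $A_0$ small enough that $m$ is large and $\zeta<\alpha\le1$. Define the polynomials

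$$Q(z)=\frac{h_m(z)}{z^2-\zeta^2},\qquad P(z)=(\alpha^2-z^2)Q(z)^2.$$

Then $P\le0$ on $\{|z|\ge\alpha\}$. Also, $P$ has degree $2m-2$ and vanishes at every node except $\pm\zeta$. By (10), $\alpha^2/\zeta^2\ge m/M$, so

$$\int P\,d\gamma=\int P\,d\gamma_m=\frac{\alpha^2-\zeta^2}{2\zeta^2}\ge\frac1{2m}.\tag{15}$$

For a polynomial $R=\sum_jR_je_j$, put

$$\|R\|_\theta^2=\sum_je^{j\theta}R_j^2,\qquad\|R\|_0^2=\sum_jR_j^2=\pi^{-1/2}\int R^2e^{-z^2}dz.$$

The next two steps show that

$$\|P\|_\theta\le CK/m.\tag{16}$$

*Step 2: the norm of $h_m^2$.* We have $\mathrm{He}_m(x)\mathrm{He}_m(y)=\exp(-\frac12\nabla^2)(x^my^m)$. Change to the orthogonal coordinates $s=(x+y)/\sqrt2$ and $t=(x-y)/\sqrt2$, in which $xy=(s^2-t^2)/2$. The Laplacian is unchanged, so

$$\mathrm{He}_m(x)\mathrm{He}_m(y)=2^{-m}\sum_{k=0}^m\binom mk(-1)^{m-k}\mathrm{He}_{2k}(s)\,\mathrm{He}_{2m-2k}(t).$$

Set $x=y=z$ and use $\mathrm{He}_{2l}(0)=(-1)^l(2l)!/(2^ll!)$. This gives

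$$h_m^2=\sum_{k=0}^mq_k^{1/2}q_{m-k}\,e_{2k},\qquad q_k=4^{-k}\binom{2k}k\le(k+1)^{-1/2}.$$

Consequently $\|h_m^2\|_\theta\le CK$ and $\|h_m^2\|_0\le\sqrt{m+1}$.

*Step 3: division by linear factors.* Suppose that $S=(z-t)R$ with $|t|\le1$, and put $N^2=\sum_j(j+1)e^{j\theta}R_j^2$. The recurrence

$$\sqrt2\,ze_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$$

splits $\sqrt2\,zR$ into two parts. The first has $\theta$-norm $e^{\theta/2}N$, and the second has $\theta$-norm at most $e^{-\theta/2}N$. Hence

$$cN\le\|zR\|_\theta\le\|S\|_\theta+\|R\|_\theta.$$

Separating the terms with $j\le m$ gives $\|R\|_\theta\le m^{-1/2}N+e^{m\theta/2}\|R\|_0$. For large $m$, these inequalities imply

$$\|R\|_\theta\le Cm^{-1/2}\|S\|_\theta+2e^{m\theta/2}\|R\|_0.\tag{17}$$

Divide $h_m^2$ successively by $z-\zeta$, $z+\zeta$, $z-\zeta$ and $z+\zeta$. Outside $[-2,2]$, each quotient is at most $h_m^2$ in modulus. On $[-2,2]$, $Q$ is a second divided difference of $h_m$, so $|Q|\le\frac12\max_{[-2,2]}|h_m''|\le Cm$ by (9). Each quotient is therefore $O(m^2)$ on this interval, and its $0$-norm is $O(m^2)$.

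The last term of (17) is thus exponentially smaller than $K$. The $k$th quotient has $\theta$-norm at most $CKm^{-k/2}$, for $k=1,\dots,4$. Since

$$P=-\frac{h_m^2}{z^2-\zeta^2}+(\alpha^2-\zeta^2)\frac{h_m^2}{(z^2-\zeta^2)^2},$$

inequality (16) follows.

*Step 4: the function $f$.* Define

$$f=\|P\|_\theta^{-1}\sum_{j\le2m-2}e^{j\theta/2}P_jf_j.$$

It is smooth, vanishes at $\pm\infty$ and satisfies $\int f^2\phi=1$. If $G$ is supported in $\{|u|\ge A\}$, then $\int P\,d\tilde G\le0$. By (12), (15) and (16),

$$\int f\,(\phi-G*\phi_\sigma)=\frac{c_0}{\|P\|_\theta}\int P\,d(\gamma-\tilde G)\ge\frac cK\ge c\Delta^{1/2}.$$

The Cauchy–Schwarz inequality and (13) give $f^2\le\sum_{j\le2m}f_j^2\le CK^2$.

Finally, $xf_j$ and $f_j'$ are linear combinations of $f_{j-1}$ and $f_{j+1}$ with coefficients $O(\sqrt{j+1})$. So $(1+x^2)f'$ lies in the span of $f_0,\dots,f_{2m+1}$, with coefficient vector of norm at most $Cm^{3/2}$. Another application of (13) gives

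$$(1+x^2)|f'(x)|\le Cm^2\min\{\phi(x)^{-1/2},K\}.$$

Since $m\asymp A^{-2}$, the lemma follows. ∎

### B.4. Proof of Lemma 3

We follow the idea of Jones (1977). Choose a Gevrey cut-off $\eta$, equal to 1 on $(-\infty,\frac13]$ and to 0 on $[\frac23,\infty)$, with $|\eta^{(k)}|\le C^{k+1}(k!)^{3/2}$. For $s>0$, form Tychonoff's series

$$Y(y,s)=\sum_{k\ge0}\frac{2^ky^{2k}}{(2k)!}\,\frac{d^k}{ds^k}\Big\{\frac{\eta(s)}{\sqrt{2\pi s}}\Big\}.$$

Since $(2k)!\ge(k!)^2$, the series and its derivatives converge locally uniformly, and $Y_s=\frac12Y_{yy}$. For $s<\frac13$ it is the Taylor series of $p_s(y)$. For $s>\frac23$ it vanishes.

Let $\psi$ be smooth, equal to 1 on $[-3,3]$ and to 0 outside $[-4,4]$. Put

$$U=\psi Y,\qquad J=\tfrac12U_{yy}-U_s=\psi'Y_y+\tfrac12\psi''Y.$$

The function $J$ has the required support. It is bounded, because $p_s$ and its derivative stay bounded on $\{3\le|y|\le4\}$ as $s\downarrow0$. For $t>1$, integration by parts gives

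$$\frac d{ds}\int U(y,s)p_{t-s}(x-y)\,dy=-\int J(y,s)p_{t-s}(x-y)\,dy.$$

The integral being differentiated tends to $p_t(x)$ as $s\downarrow0$ and vanishes at $s=1$. Integrating over $(0,1)$ proves the lemma. ∎

## References

Askey, R. and Wainger, S. (1965) Mean convergence of expansions in Laguerre and Hermite series. *Am. J. Math.*, **87**, 695–708.

Cai, T. T., Jeng, X. J. and Jin, J. (2011) Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Statist. Soc.* B, **73**, 629–662.

Cai, T. T. and Wu, Y. (2014) Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory*, **60**, 2217–2232.

Carpentier, A. and Verzelen, N. (2019) Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, **47**, 93–126.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Foundations of Computer Science*.

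Ditzhaus, M. and Janssen, A. (2018) Detectability of nonparametric signals: higher criticism versus likelihood ratio. *Electron. J. Statist.*, **12**. arXiv:1709.07264.

Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

Ingster, Y. I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Meth. Statist.*, **6**, 47–69.

Jaeschke, D. (1979) The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.*, **7**, 108–115.

Jin, J. and Cai, T. T. (2007) Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Am. Statist. Ass.*, **102**, 495–506.

Jones, B. F. (1977) A fundamental solution for the heat equation which is supported in a strip. *J. Math. Anal. Appl.*, **60**, 314–324.

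Karvonen, T., Oates, C. J. and Girolami, M. (2021) Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comput.*, **90**. arXiv:2004.12654.

Kotekal, S. (2022) Statistical limits of sparse mixture detection. *Electron. J. Statist.*, **16**. arXiv:2104.02507.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory*. New York: Springer.

Ma, Y., Wu, Y. and Yang, P. (2024) On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Muckenhoupt, B. (1970) Mean convergence of Hermite and Laguerre series, II. *Trans. Am. Math. Soc.*, **147**, 433–460.

Nguyen, N. N. and Nguyen, X. (2026) Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Ritov, Y. (2024) A mixture of a normal distribution with random mean and variance: examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th edn. Providence: American Mathematical Society.

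Teicher, H. (1960) On the mixture of distributions. *Ann. Math. Statist.*, **31**, 55–73.

Tietäväinen, A. (1990) An upper bound on the covering radius as a function of the dual distance. *IEEE Trans. Inform. Theory*, **36**, 1472–1474.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Wu, Y. and Verdú, S. (2010) The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conf. Communication, Control, and Computing*.
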